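\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PE}{\widetilde{\mathrm E}}

\begin{document}

\title{2- and 3-Player Bargaining Games:\\
Small Linear Programs from Efficient Optimization,\\ and Two Hard Solution Concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a bargaining game with at most 3 players, over whose feasible set linear functions can be maximized to $m$ bits in polynomial time. We construct, in polynomial time, a game with linear constraints whose feasible set is within $2^{-m}$ of the given one. If the given set is a polytope with vertices of polynomial bit length, the construction is exact. Thus, for such polytopes in dimension at most 3, polynomial time optimization is equivalent to having extended formulations that can be written down in polynomial time.

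We apply this to 2-player linear games, whose Nash solution needs only an LP solver. Computing a specified number of bits of the Perles--Maschler solution is \#P-hard. Doing so for the outcome of alternating offers, with a finite horizon given in binary, is PSPACE-hard.
\end{abstract}

\section{Introduction}

However large the network or market that two players bargain over, their options form a convex set in the plane. Vazirani \cite{Vaz} classified such games by the way this set is presented. In the class NB2 it is the projection of a convex program with a polynomial time separation oracle. In the subclass LNB2 it is the projection of an explicit linear program. He proved that the Nash \cite{Nash} and nonsymmetric \cite{Kalai} solutions of a game in LNB2 are rational and can be found with an LP solver alone. He also solved one game outside LNB2, the circle game, and proposed a study of the remaining ones.

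We ask how much larger NB2 really is. Up to an exponentially small error it is no larger at all, and the same holds for 3 players. Suppose that linear functions can be maximized over the feasible set in time polynomial in the size of the instance and the number $m$ of bits required. In polynomial time we write down a linear game whose feasible set is within $2^{-m}$ of the given one (Theorem \ref{thm.approx}). It does not depend on the disagreement point, the clouts or the solution concept. If the given set is a polytope whose vertices have polynomial bit length, there is no error (Theorem \ref{thm.exact}), although the polytope may have exponentially many vertices.

The last statement says that in dimension at most 3, the extended formulations of Yannakakis \cite{Yan} capture polynomial time. It needs both of its hypotheses. In unbounded dimension it fails for the matching polytope \cite{Rot}. Without efficient optimization it fails in the plane: some $N$-gons with $O(\log N)$-bit coordinates need $\Omega(\sqrt{N/\log N})$ inequalities \cite{FRT}.

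Exponential savings were known for sets with special structure. Ben-Tal and Nemirovski \cite{BN} approximate the disk within $2^{-m}$ by $O(m)$ inequalities, using its symmetries; see also \cite{KP}. Scheiderer \cite{Sch} showed that closed convex semialgebraic sets in the plane have second-order cone representations. The general bounds for polygons and for random polytopes of fixed dimension are powers of the number of vertices \cite{Shi,KSZ}. Closest in spirit is the recent result \cite{VEF} on virtual extended formulations; see also \cite{BHKL}. Under the hypotheses of Theorem \ref{thm.exact}, but in any dimension, it gives small formulations of two polytopes $Q,R$ with $P+Q=R$. We obtain a formulation of $P$ itself.

Next we ask whether the tractability of LNB2 extends to other classical solutions. Theorem \ref{thm.exact} turns any efficiently described frontier into a linear game, and this leads to two negative answers. The superadditive solution of Perles and Maschler \cite{PM} is \#P-hard (Theorem \ref{thm.pm}). The outcome of alternating offers with a finite horizon \cite{Sta}, given in binary, is PSPACE-hard (Theorem \ref{thm.offers}). In contrast, the infinite horizon outcome \cite{Rub} can be found by binary search, and it tends to the Nash solution as the players become patient \cite{BRW}. Both hardness results concern exponentially small error. The exponent of our polynomial is large, and we make no claim about 4 or more players.

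The proof draws on several known ideas. The link between protocols and formulations is from \cite{Yan,FFGT}, and we encode protocols in sequence form \cite{KMS}. Our frames are a version of Macbeath regions \cite{Mac}. Circuits are usually simulated by linear programs gate by gate \cite{Yan,ABTW,Hru}, which allows an error in the input to double at every gate. To avoid this we combine local distributions, as in \cite{SA,FWK}, with a hashed search for the first difference between two strings, as in \cite{Nis}. The PSPACE reduction adapts a device of Kawamura \cite{Kaw}.

\section{Polynomial Time Games and Linear Games}

A $d$-player bargaining game consists of a compact convex {\em feasible set} $\CN\subseteq\R^d_+$ and a disagreement point in $\CN$. Our constructions involve only $\CN$.

A family of nonempty compact convex sets $\CN_I\subseteq[-2^{|I|},2^{|I|}]^d$, indexed by instances $I$, is {\em polynomial time} if the following holds. For rational $c$, the number $\max\{c\cdot v: v\in\CN_I\}$ can be computed within $2^{-m}$ in time polynomial in $|I|$, $m$ and the length of $c$. The ellipsoid algorithm provides this for games in NB2, and for their 3-player analogues, under its usual assumption that inner and outer balls are known \cite{GLS}.

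A {\em formulation} of a polytope is a system of rational linear constraints whose solution set projects onto the polytope. A game is {\em linear} if its feasible set is given by a formulation, and LNB2 is the class of 2-player linear games. From formulations of polytopes one can obtain, in polynomial time, formulations of their intersection, product and affine images, of the convex hull of their union \cite{Bal}, and of the {\em cone over} a polytope $Q$, which is $\{0\}\cup\{(\lambda,\lambda z):\lambda>0,\ z\in Q\}$.

\section{Simulating Circuits with Bounded Error}
\label{sec.circuits}

Note that for $a\in\{0,1\}^n$, the function $\|x-a\|_1$ is affine on $[0,1]^n$. We write $[\cdot]$ for the indicator of a condition.

\begin{lemma}
\label{lem.circuit}
Given a Boolean circuit computing $\Gamma:\{0,1\}^n\to\{0,1\}^p$, one can construct in polynomial time a formulation of a polytope $Q\subseteq[0,1]^{n+p}$ that contains all points $(a,\Gamma(a))$ and satisfies
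\[ \|y-\Gamma(a)\|_\infty\le 3\|x-a\|_1\qquad\mbox{for all } (x,y)\in Q \mbox{ and all } a\in\{0,1\}^n .\]
\end{lemma}

\begin{proof}
Number the wires so that the inputs come first and every other wire is a function of two earlier ones. At polynomial cost, pad the circuit to $s=d^d$ wires, with $d\ge2$. Place the wires, in order, at the leaves of the $d$-ary tree of height $d$. The children of a node $v$ are $v0,\dots,v(d-1)$.

Let $q$ be a prime with $20d^3<q\le40d^3$. For $r\in\mathbf F_q^d$, define linear forms in $w\in\mathbf F_q^s$ by $\sigma_i=w_i$ at leaf $i$, and $\sigma_v=\sum_c r_j^c\sigma_{vc}$ at a node $v$ of height $j$. For $\rho\in\mathbf F_q^d$, also put $\pi_{vc}=\sum_{c'<c}\rho_j^{c'}\sigma_{vc'}$.

{\em The linear program.} A {\em window} is specified by $r$, $\rho$, a leaf $i$ and a proper ancestor $v$ of $i$. It consists of the forms $\sigma_u,\pi_u$ along the path from the root to $i$, the forms $\sigma_{vc}$ for all $c$, and the wires that feed $i$. A {\em view} is a union of two windows, possibly equal. Since $q^d=s^{O(1)}$, there are polynomially many views, and the forms of each take polynomially many tuples of values.

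The variables give, for each view, a probability distribution on these tuples. It must be supported on tuples in which the listed wires are Boolean and the listed gates are satisfied. A form that lies in the spans of two views must have the same distribution under both. The coordinates of $x$ and $y$ are the probabilities that the input and output wires equal 1. Every true computation is a feasible solution.

Fix a feasible solution. Each character of $\mathbf F_q^s$ that depends only on a view gets an expectation that does not depend on the view used. Characters are linearly independent, so a single linear functional $\PE$ agrees with the expectation in every view. Let $\CC$ be the convex cone generated by the nonnegative functions of single windows. Then $\PE$ is nonnegative on $\CC$ and on products of two members of $\CC$.

{\em Locating the first wrong wire.} Fix $a$. Let $D$ be $w$ minus the wire values on input $a$, and evaluate all forms at $D$. For fixed $r$ and a non-root node $u$, let
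\[ g_u=[\sigma_u\ne0]\Pr\nolimits_\rho(\pi_u=0). \]
Let $P_u$ be the product of these factors along the path from the root to $u$, with $P_{\rm root}=1$. Let $F_i$ be the average of $P_i$ over $r$, and let $\Phi=\sum_iF_i$. The coordinates of $\rho$ are independent, so $P_u,F_i\in\CC$. We claim that
\begin{equation}
\label{eq.first}
1.1-\Phi\in\CC,\qquad \sum_{t\le i}F_t-0.9\,[D_i\ne0]\in\CC\quad\mbox{for every } i .
\end{equation}

Among the children of $v$, the first one with $\sigma_u\neq0$ has $g_u=1$. Every other child has $g_u\le d/q$. So $P_v(1+d^2/q-\sum_cg_{vc})\in\CC$. Summing over the nodes one height at a time gives $(1+d^2/q)^d-\sum_iP_i\in\CC$, which implies the first claim.

For the second, let $T$ be the set of nodes that have a leaf $t\le i$ in their subtree. For $u$ on the path to $i$, let $\theta_u$ indicate that $\sigma$ is nonzero at all nodes from $u$ down to $i$. For the other $u\in T$, let $\theta_u=[\sigma_u\ne0]$. If $\theta_v=1$ at an internal node $v\in T$, then the first child $u$ with $\sigma_u\ne0$ is in $T$ and has $g_u\theta_u=1$. Therefore
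\[ P_v\Big(\sum_{vc\in T}g_{vc}\theta_{vc}-\theta_v\Big)\in\CC .\]
These functions add up to $\sum_{t\le i}P_t-\theta_{\rm root}$. Now let $v$ be the ancestor of $i$ at height $j$, let $u$ be its child toward $i$, and fix $r_1,\dots,r_{j-1}$. The average of $\theta_v$ over $r_j$, minus $(1-d/q)\theta_u$, is a nonnegative function of one window. Since $(1-d/q)^d\ge0.9$, the second claim follows.

{\em Conclusion.} Let $i$ be a gate fed by $j$ and $k$. Split $F_i$ into
\[ F_i[D_j\ne0]+F_i[D_j=0,D_k\ne0]+F_i[D_j=D_k=0]. \]
Each term is in $\CC$. The last has $\PE$-value 0, because $F_i$ contains the factor $[D_i\ne0]$ and the gate is satisfied. Multiply the first two terms by the second function of (\ref{eq.first}), taken for $j$ and for $k$ respectively. This gives $0.9\,\PE F_i\le\PE\sum_{t<i}F_tF_i$. Summing over the gates, and then using $\PE\,\Phi(1.1-\Phi)\ge0$,
\[ 0.9\Big(\PE\Phi-\sum_{i\le n}\PE F_i\Big)\le\tfrac12\PE\Phi^2\le0.55\,\PE\Phi .\]
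Also $\sum_{i\le n}\PE F_i\le\sum_{i\le n}\PE[D_i\ne0]=\|x-a\|_1$. So every wire $i$ satisfies $\PE[D_i\ne0]\le\PE\Phi/0.9\le\|x-a\|_1/0.35$.
\end{proof}

\begin{lemma}
\label{lem.family}
Suppose a circuit maps each $a\in\{0,1\}^n$ to a list, possibly empty, of rational points of $[0,1]^p$, with convex hull $Z(a)$. One can construct in polynomial time a formulation of a polytope $Q\subseteq[0,1]^{n+p}$ that contains all sets $\{a\}\times Z(a)$ and has the following property. If $\Theta$ is affine, $|\Theta|\le1$ on $[0,1]^p$, and $\Theta\ge0$ on $Z(a)$, then
\[ \Theta(z)+24\|x-a\|_1\ge0\qquad\mbox{for all } (x,z)\in Q. \]
\end{lemma}

\begin{proof}
First suppose that each list is a single point $v(a)$. Write $v(a)=u(a)/q(a)$, where $q(a)\in[1/2,1)$ and the entries of $u(a)$ are finite binary fractions. Apply Lemma \ref{lem.circuit} to their digits. This gives a polytope of triples $(x,q,u)$ on which $(q,u)$ is within $e=3\|x-a\|_1$ of $(q(a),u(a))$ in each coordinate.

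Take the convex hull of this polytope and its image under $(x,q,u)\mapsto(x,2q,2u)$. Keep the points $(x,1,z)$ with $z\in[0,1]^p$. They include $(a,1,v(a))$. Since $e$ is affine in $x$, each of them has a $t\in[1,2]$ with $|1-tq(a)|\le2e$ and $\|z-tu(a)\|_\infty\le2e$. So $\|z-v(a)\|_\infty\le12\|x-a\|_1$.

In general, append a coordinate 1 to every point, replace empty lists by the origin, and pad the lists to equal length by repetition. Apply the construction to each position in the list, take the convex hull of the results, and require the appended coordinate to be 1. If $Z(a)$ is empty, then $12\|x-a\|_1\ge1$. Otherwise $z$ is within $12\|x-a\|_1$ of $Z(a)$ in the maximum norm, and $\Theta$ is 2-Lipschitz in that norm.
\end{proof}

\section{Frames and Their Landmarks}
\label{sec.frames}

Let $f:\R^2\to\R$ be convex and 1-Lipschitz in each variable, with $|f(0,0)|\le1$. Assume that $f$ can be evaluated to any number of bits in polynomial time. We seek a small polytope that contains the graph of $f$ over $[-1,1]^2$ and nowhere drops more than $2^{-m}$ below it. Define
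\[ g(s,t)=\min_{|x|\le1}\{f(s,x)-tx\}+(|s|-1)_+-(|t|-1)_+ .\]
This function is convex in $s$, concave in $t$ and 2-Lipschitz in each. It too can be evaluated to any number of bits, by one-dimensional convex minimization.

We introduce two parties, who are not the players of the game. Alice holds a point $p=(s,x,y)$ of the graph of $f$ over $[-1,1]^2$. Bob holds an affine function $L(s',x')=b(s')+tx'$ that supports $f$ at some point of that square. Put
\[ a(t')=y-t'x,\qquad \alpha(t')=a(t')-g(s,t'),\qquad \beta(s')=g(s',t)-b(s'). \]
Then $y-L(s,x)=\alpha(t)+\beta(s)$. Each of $\alpha,\beta$ is convex, 3-Lipschitz, at least $(|\cdot|-1)_+$, and zero somewhere in $[-1,1]$. Replacing $g(s,t)$ by $-g(t,s)$ exchanges the two parties, so every statement about one of them has a mirror image.

Let $H(\delta)$ be the interval $\{\beta\le\delta\}$. Its right endpoint is a concave function of $\delta$, and its left endpoint is convex. Each endpoint of $H(2\delta)$ lies at least $\delta/3$ beyond the corresponding endpoint of $H(\delta)$.

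We work at {\em levels} $k=0,\dots,K$, with $\delta_k=8\kappa^k$, where $K$ is the least index with $\delta_K\le2^{-m}$. The ratio $\kappa$ is fixed below. Computations use one fixed polynomial time approximation $\hat g$, with $|\hat g-g|\le\delta_{K+3}$. In the rest of this section $\delta=\delta_k$.

\subsection{Frames}

A {\em scale} is a power of 2 in $[\delta/128,16]$. A {\em mark} is an interval $I=[c-4h,c+4h]$, where $h$ is a scale and $c\in[-20,20]$ is a multiple of $h$. Its {\em core} is $I^\circ=[c-h,c+h]$, and we put $I^*=[c-100h,c+100h]$. We will often use the following elementary fact:
\begin{equation}
\label{eq.core}
\mbox{if $\varphi\ge0$ is concave on $I$ and $z\in I^\circ$, then $\varphi\le3\varphi(z)$ on $I$.}
\end{equation}

A {\em frame} is a product $F=I\times J$ of marks, with parameters $c,h$ and $c',h'$. Frames of all levels can be encoded by $n=O(m+\log(1/\kappa))$ bits. Fix $\kappa=\Theta(1/m)$, the reciprocal of an integer, so that
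\begin{equation}
\label{eq.kappa}
\kappa(1+24n)\le1/4 .
\end{equation}

Let $\pi$ be the function that is affine in each variable and equals $\hat g$ at the corners of $F$. A {\em row} is a function $g(\cdot,t')$ on $I$, and a {\em column} is a function $g(s',\cdot)$ on $J$. The {\em defect} of a row or column is its distance from its chord at the midpoint. It is within twice its defect of the chord everywhere. Call $F$ {\em flat} if its middle row and middle column have defects at most $500\delta$, as computed from $\hat g$.

\begin{lemma}
\label{lem.cross}
Let $\theta\ge\delta$. If the row at some $t_0\in J^\circ$ and the column at some $s_0\in I^\circ$ have defects at most $\theta$, then $|g-\pi|\le37\theta$ on $F$. In particular, $|g-\pi|=O(\delta)$ on a flat frame.
\end{lemma}

\begin{proof}
Let $\ell$ be the chord of the column at $s_0$, and let $\chi(t')$ be the value at $s_0$ of the chord of the row at $t'$. Then $\chi$ is concave, $\chi\ge g(s_0,\cdot)\ge\ell$ on $J$, and $\chi(t_0)-\ell(t_0)\le4\theta$. By (\ref{eq.core}), $\chi-\ell\le12\theta$ on $J$. So every row is within $12\theta$ of its chord at $s_0$, and by (\ref{eq.core}) it lies at most $36\theta$ below its chord on $I$. Symmetrically, every column lies at most $36\theta$ above its chord. Interpolate first along a row and then along the two extreme columns. The two errors have opposite signs, and $\hat g$ contributes less than $\theta$.
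\end{proof}

A mark $I$ is a {\em cell} of Bob if $I\subseteq H(2\delta)$ and some endpoint of $H(2\delta)$ is within $44h$ of $c$. Bob {\em accepts} $F$ if $F$ is flat, $I$ is one of his cells and $t\in J^\circ$. Alice accepts $F$ if $F$ is flat, $J$ is one of her cells and $s\in I^\circ$. Each party accepts $O(n^2)$ frames per level. At level 0, both accept $F_0=[-4,4]^2$.

The {\em coordinates} $\xi,\eta\in\R^3$ of the parties in $F$ are defined by
\[ \xi_0=\frac{s-c}h,\qquad a(t')-\pi(s,t')=\delta\Big(\xi_1+\xi_2\frac{t'-c'}{h'}\Big), \]
\[ \eta_0=\frac{t-c'}{h'},\qquad \pi(s',t)-b(s')=\delta\Big(\eta_1+\eta_2\frac{s'-c}{h}\Big). \]
The map $p\mapsto\xi$ is an affine bijection of $\R^3$, and for every $p\in\R^3$,
\begin{equation}
\label{eq.slack}
y-L(s,x)=\delta\langle\xi,\eta\rangle,\qquad\mbox{where } \langle\xi,\eta\rangle=\xi_1+\xi_2\eta_0+\eta_1+\eta_2\xi_0 .
\end{equation}
By Lemma \ref{lem.cross}, the coordinates of a party who accepts $F$ lie in $[-1,1]\times[-C,C]^2$. Here and below, $C$ is one sufficiently large absolute integer constant.

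\subsection{Landmarks}

\begin{lemma}
\label{lem.halo}
Suppose that Bob accepts $F$. For $r\in I^*$, let $\varphi_r=(g-\pi)(r,\cdot)$. Then $|\varphi_r|\le C(\beta(r)+\delta)$ on $J$, the function $\varphi_r$ has Lipschitz constant $C(\beta(r)+\delta)/h'$ on $J^\circ$, and $\beta(r)\le3\varphi_r(c')+C\delta$.
\end{lemma}

\begin{proof}
For $t'\in J$, the function $(g-\pi)(\cdot,t')$ is convex and has absolute value $O(\delta)$ on $I$. So it is at least $-O(\delta)$ on $I^*$. The function $r\mapsto\varphi_r(t)-\beta(r)$ is affine and is $O(\delta)$ on $I$, hence on $I^*$. Apply (\ref{eq.core}) to the nonnegative concave function $\varphi_r+O(\delta)$, at the points $t$ and $c'$. This gives the first and third claims. The second follows from the first by concavity.
\end{proof}

For a flat frame, the function $\rho(r)=(g-\pi)(r,c')$ is convex, and $\rho(c)\le C\delta$. Bisection with threshold $3C\delta$ finds a point $z\in[c,c+100h]$ with $\rho(z)\le4C\delta$, such that either $z=c+100h$ or $\rho$ exceeds $2C\delta$ somewhere in $(z,z+\kappa\delta]$. This is the right {\em landmark} of $F$. The left landmark is defined in the same way. The {\em candidates} of $F$ at a scale $h_2$ are the multiples of $h_2$ within $(53C/\kappa)h_2$ of a landmark.

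Landmarks depend only on the frame. Even so, they locate Bob's endpoints at the next level, to an accuracy that may be exponentially finer than the frame.

\begin{lemma}
\label{lem.landmark}
Suppose that Bob accepts $F$, and let $\delta'=\kappa\delta$. Let $e\in I^*$ be an endpoint of $H(2\delta')$, at distance $\Delta$ from the corresponding endpoint of $H(\delta')$. If $h_2>\Delta/4$, then the multiple of $h_2$ nearest to $e$ is a candidate of $F$.
\end{lemma}

\begin{proof}
Say $e$ is the right endpoint, and let $z$ be the right landmark. By Lemma \ref{lem.halo}, $\rho(e)\le2C\delta$. So convexity gives $z\ge e-\delta'\ge e-3\Delta$. The same lemma gives $\beta(z)\le13C\delta$. The right endpoint of $H$ is concave, so $z\le e+(13C/\kappa)\Delta$.
\end{proof}

\section{Agreeing on a Frame}
\label{sec.protocol}

For each level we give a deterministic protocol with $O(\log n)$ bits of communication, by which the parties try to find a frame that both accept. It makes no use of the transcripts of other levels. The parties need not be efficient, and a party who cannot carry out a step announces an {\em abort}.

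\subsection{The protocol}

The following procedure selects a mark at level $k+1$. Here $\delta'=\delta_{k+1}$ and $H=H(2\delta')$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
{\bf Procedure (Locate)}
\begin{enumerate}
\item Bob sends the scale $h_1\in(|H|/16,|H|/8]$. Alice sends $\lfloor s/h_1\rfloor\bmod32$.
\item Bob finds the unique integer $j$ with this residue such that $[jh_1,(j+1)h_1)$ meets $H$. Let $e$ be the endpoint of $H$ nearer to $jh_1$, and let $\Delta$ be its distance from the corresponding endpoint of $H(\delta')$. He sends the scale $h_2\in(\Delta/4,\Delta/2]$. Let $\tilde e$ be the multiple of $h_2$ nearest to $e$.
\item Alice lists the candidates at scale $h_2$ of all level $k$ frames that she accepts. She sends the least prime $q$ modulo which these numbers, divided by $h_2$, are distinct. Bob sends $\tilde e/h_2\bmod q$. Alice takes the matching candidate as her value of $\tilde e$.
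\item Alice sends the scale $h\in(|s-\tilde e|/32,|s-\tilde e|/16]$ and the integer $i=\lfloor s/h\rfloor-\lfloor\tilde e/h\rfloor$. Each party forms the mark with scale $h$ and center $h(\lfloor\tilde e/h\rfloor+i)$.
\end{enumerate}}}
\medskip

Alice's list has $O(n^2/\kappa)$ entries of $O(n)$ bits. The product of their differences has polynomially many bits, so $q$ is polynomially bounded. Thus every message comes from an explicit set of polynomial size.

\begin{lemma}
\label{lem.locate}
Let $s_0\in H(\delta')$, at distance $d$ from the boundary of $H$. If the reply in Step 1 is computed from $s_0$, then Step 2 succeeds and $|s_0-e|\le2d$. If, in addition, Step 4 is run with $s_0$ and Bob's $\tilde e$, then it succeeds and produces a cell of Bob inside $[s_0-d,s_0+d]$, with $s_0$ in its core.
\end{lemma}

\begin{proof}
Bob finds $j=\lfloor s_0/h_1\rfloor$. Either $e$ is the endpoint nearer to $s_0$, or $s_0$ is within $|H|/8$ of the midpoint of $H$. In both cases $|s_0-e|\le2d$. Since $|s_0-e|\ge\Delta\ge\delta'/3$ and $|\tilde e-e|\le\Delta/4$, the ratio $|s_0-\tilde e|/|s_0-e|$ lies in $[3/4,5/4]$. It follows that $h$ is a scale, $5h\le d$, and $|s_0-e|\le43h$. The center is within $h$ of $s_0$.
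\end{proof}

The {\em protocol of level $k+1$} runs Locate to select the first mark of a frame, and its mirror image to select the second. A party who does not accept the resulting frame aborts. Finally, each party announces a cube containing his or her coordinates, from the grid of side $\epsilon$ on $[-1,1]\times[-C,C]^2$. Here $\epsilon=\kappa/C'$ for a sufficiently large integer constant $C'$. The protocol of level 0 uses $F_0$ and consists of this last step alone. The two parties may well end with different frames.

A transcript {\em agrees} with a party if that party's messages in it are the ones the party would send. For a transcript $\tau$ without abort, let $\tilde\xi,\tilde\eta$ be the lowest corners of the two cubes, and put ${\rm val}(\tau)=\langle\tilde\xi,\tilde\eta\rangle$. On the product of the cubes, $\langle\cdot,\cdot\rangle$ is within $\kappa/4$ of ${\rm val}(\tau)$. Call $\tau$ {\em tight} if it has no abort and $|{\rm val}(\tau)|\le\kappa/2$.

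Suppose we are also given a flat frame $F$. The two cubes determine intervals $W_A\subseteq I^\circ$ and $W_B\subseteq J^\circ$ for $s$ and $t$. Let $\gamma$ be the value of $(\hat g-\pi)/\delta$ at their left endpoints, and put
\[ \tilde\alpha=\tilde\xi_1+\tilde\xi_2\tilde\eta_0-\gamma,\qquad \tilde\beta=\tilde\eta_1+\tilde\eta_2\tilde\xi_0+\gamma .\]
Then $\tilde\alpha+\tilde\beta={\rm val}(\tau)$. The function $(g-\pi)/\delta$ is bounded on $F$, and it is convex or concave in each variable. So it is $O(1)$-Lipschitz on $I^\circ\times J^\circ$ in the normalized variables. By the choice of $\epsilon$,
\begin{equation}
\label{eq.view}
\mbox{if $\tau$ agrees with Bob and his frame is $F$, then } |\beta/\delta-\tilde\beta|\le\kappa/4 \mbox{ on } W_A .
\end{equation}
In particular $\tilde\beta\ge-\kappa/4$ in this case. The mirror image holds for Alice.

\subsection{The referee}

Let $\tau$ be a tight transcript of level $k$, let $\tau'$ be any transcript of level $k+1$, and let $F\in\{0,1\}^n$. A party {\em fits} $(\tau,\tau',F)$ if both transcripts agree with that party and the party's frame at the end of $\tau$ is $F$. The next lemma allows a circuit that sees neither input to follow the protocol from one level to the next.

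\begin{lemma}
\label{lem.referee}
A polynomial time algorithm, given $(\tau,\tau',F)$, does one of the following.
\begin{enumerate}
\item It {\em excludes Alice}. Then no input of Alice fits.
\item It {\em excludes Bob}. Then no input of Bob fits.
\item It returns a frame $F'$. Then $\tau'$ has no abort, ${\rm val}(\tau')\ge-\kappa/2$, and every party who fits has frame $F'$ at the end of $\tau'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\delta=\delta_k$ and $\delta'=\delta_{k+1}$. The algorithm stops at its first exclusion. A party who fits accepts $F$, so exclude Alice if $F$ is not a flat frame. Exclude Alice if $\tilde\alpha<-\kappa/4$, and Bob if $\tilde\beta<-\kappa/4$. Otherwise both numbers are at most $3\kappa/4$, since $\tau$ is tight. By (\ref{eq.view}), every Bob who fits has $W_A\subseteq H(\delta')$. Every Alice who fits has $s\in W_A$.

Now follow the first run of Locate in $\tau'$. If no $s_0\in W_A$ produces Alice's reply in Step 1, exclude her. Otherwise take such an $s_0$, and consider a Bob who fits. Since $I$ is one of his level $k$ cells, $s_0$ is within $45h$ of the boundary of $H(2\delta)$, where $h$ is the scale of $I$. The same then holds for the smaller interval $H(2\delta')$. By Lemma \ref{lem.locate}, he does not abort in Step 2, and $e\in I^*$. By Lemma \ref{lem.landmark}, his $\tilde e$ is a candidate of $F$. On the other side, the list of an Alice who fits includes all candidates of $F$.

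Accordingly, exclude Bob if he aborts. Exclude Alice if $q$ fails to separate the candidates of $F$. Exclude Bob if none of them has the residue he sent. Otherwise exactly one has, and it is the value of $\tilde e$ for every party who fits. Exclude Alice if she aborts in Step 3.

Next, look for an $s_0\in W_A$ that produces Alice's messages in both Step 1 and Step 4. These are explicit interval and residue conditions on $s_0$. If there is none, exclude Alice. If there is one but her message in Step 4 is an abort, exclude Bob, by Lemma \ref{lem.locate}. Otherwise we have a mark $I'$ with $s_0$ in its core, which is the mark of every party who fits. For a Bob who fits, $I'$ is a cell and $I'\subseteq I^*$. For an Alice who fits, $s$ is in its core. Treat the second run of Locate symmetrically, obtaining a mark $J'$ and a point $t_0\in W_B$ in its core. Let $F'=I'\times J'$.

We must check that $F'$ is flat. Let Bob fit, and let $r\in I'$. Since $t,t_0\in W_B$, Lemma \ref{lem.halo} gives $|\varphi_r(t_0)-\varphi_r(t)|\le2C\delta\epsilon\le\delta'$. Also $0\le\beta(r)\le2\delta'$. So on $I'$, the row at $t_0$ is an affine function plus a function with values in $[-\delta',3\delta']$, and its defect is at most $4\delta'$. Exclude Bob if the computed defect of this row exceeds $5\delta'$. Exclude Alice if the same happens for the column at $s_0$. Otherwise Lemma \ref{lem.cross}, with $\theta=6\delta'$, bounds all defects of $F'$ by $444\delta'$, so $F'$ is flat.

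Every party who fits therefore accepts $F'$. Exclude a party who aborts at this point. Finally, if ${\rm val}(\tau')<-\kappa/2$, then one of the numbers $\tilde\alpha,\tilde\beta$ of $(\tau',F')$ is below $-\kappa/4$. Exclude the corresponding party, by (\ref{eq.view}). Otherwise return $F'$.
\end{proof}

\section{The Linear Program}
\label{sec.lp}

Alice's {\em state} at a transcript $\tau$ is a point of $[0,1]^{n+3}$. It consists of her frame and her coordinates $\xi$, with her cube rescaled to $[0,1]^3$. It is 0 if $\tau$ has an abort. We write $(X,\xi)$ for a general point of $[0,1]^{n+3}$, leaving the rescaling implicit.

For transcripts $\tau,\tau'$ of consecutive levels, we define a polytope $Q_{\tau\tau'}$ of pairs of states. If $\tau$ is not tight, it is the whole cube. If $\tau$ is tight, it is the convex hull of the following two polytopes, both obtained from Lemma \ref{lem.family} with the frame $F$ as the input of the circuit.
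\begin{itemize}
\item If the referee returns $F'$, let $Z(F)$ consist of the triples $(\xi,F',\xi')$ in which $\xi$ and $\xi'$ are the coordinates of one point $p\in\R^3$ in $F$ and in $F'$, and lie in Alice's two cubes. Otherwise let $Z(F)=\emptyset$. The set $Z(F)$ is cut out by 12 inequalities in 3 variables, so its vertices can be listed.
\item Let $Z(F)$ be the one-point space $\R^0$ if the referee excludes Bob, and $\emptyset$ otherwise. This constrains only $X$. The remaining coordinates range over the whole cube.
\end{itemize}
By Lemma \ref{lem.referee}, $Q_{\tau\tau'}$ contains Alice's pair of states whenever $\tau$ and $\tau'$ both agree with her.

Say that vectors indexed by the transcripts of a protocol {\em fold} to a vector $Y$ if they extend to the whole protocol tree as follows. The root gets $Y$. A node where Alice speaks gets the sum of its children. A node where Bob speaks gets the same vector as each of its children. These conditions are linear equations. They hold if we put $Y$ on the transcripts that agree with some fixed Alice and 0 on the others. They imply that, for every Bob, the vectors on the transcripts that agree with him add up to $Y$.

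The linear program has variables $p=(s,x,y)$, with $(s,x)\in[-1,1]^2$, and a vector $Y_\tau\in\R^{n+4}$ for each transcript. The first coordinate of $Y_\tau$ is its {\em weight}. The constraints are:
\begin{enumerate}
\item For each pair $\tau,\tau'$ of consecutive levels, there is a vector $(\lambda,z,z')_{\tau\tau'}$ in the cone over $Q_{\tau\tau'}$. For fixed $\tau$, the vectors $(\lambda,z)$ fold to $Y_\tau$. For fixed $\tau'$, the vectors $(\lambda,z')$ fold to $Y_{\tau'}$.
\item At level 0, $Y_\tau$ is in the cone over $\{F_0\}\times[0,1]^3$, and it is 0 if $\tilde\alpha<-\kappa/4$. After the frame is dropped and the rescaling is undone, these vectors fold to $(1,\xi)$, where $\xi$ gives the coordinates of $p$ in $F_0$.
\end{enumerate}
This program can be written down in polynomial time. Let $Q_f$ be its projection on $p$.

\begin{lemma}
\label{lem.lp}
The polytope $Q_f$ contains the graph of $f$ over $[-1,1]^2$, and $y\ge f(s,x)-2^{-m}$ on $Q_f$.
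\end{lemma}

\begin{proof}
For a point of the graph, put $(1,\mbox{state})$ on each transcript that agrees with Alice and 0 on the others, and do the same for pairs of transcripts. This solution is feasible.

Now fix any feasible solution and any Bob. For a level $k$ transcript $\tau$ that agrees with him, define an affine function of the state by
\[ G_\tau(X,\xi)=\begin{cases}\delta_k\langle\xi,\eta_\tau\rangle+24\,\delta_{k+1}\|X-F_\tau\|_1&\mbox{if $\tau$ is tight,}\\ \delta_{k+1}/4&\mbox{otherwise.}\end{cases} \]
Here $F_\tau$ and $\eta_\tau$ are Bob's frame and coordinates. For tight $\tau$ we have $|\delta_k\langle\xi,\eta_\tau\rangle|\le\frac34\delta_{k+1}$. So $|G_\tau|\le\delta_k/4$ in both cases, by (\ref{eq.kappa}).

Let $\tau,\tau'$ be transcripts of levels $k,k+1$ that agree with Bob. We claim that $G_\tau(z)\ge G_{\tau'}(z')$ on $Q_{\tau\tau'}$. This is immediate if $\tau$ is not tight. If it is tight, put
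\[ \Theta=\big(\delta_k\langle\xi,\eta_\tau\rangle-G_{\tau'}(z')\big)/\delta_{k+1}. \]
Then $|\Theta|\le1$, and we need $\Theta+24\|X-F_\tau\|_1\ge0$. Bob fits $(\tau,\tau',F_\tau)$, so the referee does not exclude him. On the second polytope, Lemma \ref{lem.family} applied to the constant $-1$ therefore gives $24\|X-F_\tau\|_1\ge1$.

On the first polytope it suffices to check that $\Theta\ge0$ on $Z(F_\tau)$. If this set is nonempty, then the referee returned $F_{\tau'}$, and (\ref{eq.slack}) gives $\delta_k\langle\xi,\eta_\tau\rangle=\delta_{k+1}\langle\xi',\eta_{\tau'}\rangle$ on it. If $\tau'$ is tight, then $\Theta=0$. If not, then ${\rm val}(\tau')>\kappa/2$, so the right side is at least $\delta_{k+2}/4=G_{\tau'}$. This proves the claim.

Extend each $G_\tau$ linearly to the cone. Let $\Gamma_k$ be the sum of $G_\tau(Y_\tau)$ over the level $k$ transcripts that agree with Bob. By folding, these transcripts have total weight 1 at every level, and the claim gives $\Gamma_k\ge\Gamma_{k+1}$.

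At level 0, such a transcript of positive weight has $X=F_0$ and $\tilde\alpha,\tilde\beta\ge-\kappa/4$. So it is either tight or has value above $\kappa/2$, and in both cases $G_\tau\le\delta_0\langle\xi,\eta_\tau\rangle$. Thus
\begin{equation}
\label{eq.chain}
y-L(s,x)\ge\Gamma_0\ge\Gamma_K\ge-\delta_{K+1}.
\end{equation}
Now take $L$ to support $f$ at $(s,x)$.
\end{proof}

This yields our first theorem.

\begin{theorem}
\label{thm.approx}
Let $d\le3$, and let $\CN_I\subseteq\R^d$ be a polynomial time family. In time polynomial in $|I|$ and $m$, one can construct a formulation of a polytope $P\supseteq\CN_I$ whose points all lie within $\ell_1$-distance $2^{-m}$ of $\CN_I$.
\end{theorem}

\begin{proof}
By embedding and scaling, assume that $\CN_I\subseteq[-1,1]^3$. Apply Lemma \ref{lem.lp} to $f(s,x)=\max_{v\in\CN_I}(v_1s+v_2x+v_3)$. By LP duality, the condition
\[ v_1s+v_2x+v_3\le y+2^{-m}\qquad\mbox{for all }(s,x,y)\in Q_f \]
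is the projection of a linear system of polynomial size. It holds on $\CN_I$, and it implies that $v_1s+v_2x+v_3\le f(s,x)+2^{-m}$ throughout $[-1,1]^2$. Impose the analogous condition for each of the six facets of $[-1,1]^3$. The resulting polytope $P$ has support function at most $2^{-m}$ above that of $\CN_I$, in every direction of maximum norm 1.
\end{proof}

For a game, we intersect $P$ with $\R^d_+$. For polytopes, one more level of constraints removes the error.

\begin{theorem}
\label{thm.exact}
Let $d\le3$, and let $\CN_I\subseteq\R^d$ be nonempty polytopes whose vertices are rational, of bit length polynomial in $|I|$. A formulation of $\CN_I$ can be constructed in polynomial time iff linear functions can be maximized over $\CN_I$ in polynomial time.
\end{theorem}

\begin{proof}
One direction is linear programming. For the other, the function $f$ above is now piecewise linear. Let Alice range over the vertices of its graph over $[-1,1]^2$, and Bob over its affine pieces there. Each such input has a common denominator at most $D$, where $\log D$ is polynomial. So $y-L(s,x)$ is either 0 or at least $D^{-2}$ in absolute value, at every point $p$ with common denominator at most $D$. Choose $m$ with $2^{-m}<D^{-2}$.

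Let $\tau$ be a tight transcript of level $K$, and let $F$ be a frame. Consider the points $p$ with common denominator at most $D$ whose coordinates in $F$ lie in Alice's cube. Let $Z(F)$ be the intersection of that cube with the affine hull of their coordinates. The hull is found by a bounded number of integer programs in 4 variables, each asking for such a point on one side of a hyperplane. These take polynomial time \cite{Len}.

Require $Y_\tau$ to lie in the cone over the polytope that Lemma \ref{lem.family} gives for $Z$. The vertices of the graph remain feasible. For $F=F_\tau$, the points considered have $|y-L(s,x)|\le\delta_{K+1}<D^{-2}$. Hence $\langle\xi,\eta_\tau\rangle=0$ on $Z(F_\tau)$, and Lemma \ref{lem.family} gives $G_\tau(Y_\tau)\ge0$. So $\Gamma_K\ge0$ in (\ref{eq.chain}), and $y\ge f(s,x)$ on $Q_f$. Now dualize as before, without the term $2^{-m}$.
\end{proof}

In particular, Theorem \ref{thm.exact} applies to a convex polygon whose vertices are numbered in order, if the $i$th vertex can be computed from $i$ in polynomial time. Optimization is then a binary search. We use the theorem in this form below, with disagreement point 0.

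\section{The Perles--Maschler Solution}

Suppose that the frontier runs from $(0,Y)$ to $(X,0)$ along edges $(a_i,-b_i)$, with $a_i,b_i>0$. Spread a mass of $\sqrt{a_ib_i}$ evenly on each edge. The Perles--Maschler solution is the point of the frontier that halves the total mass \cite{PM}.

\begin{theorem}
\label{thm.pm}
Given a game in LNB2 and $m$ in unary, it is \#P-hard to compute its Perles--Maschler solution within $2^{-m}$.
\end{theorem}

\begin{proof}
Let $\phi$ be a Boolean formula, with assignments $j=0,\dots,N-1$, of which $S$ are satisfying. Put $\theta=1/(10N)$. Use the edges $w_i(1,-i^2)$, for $i=1,\dots,3N+1$, where $w_{3N+1}=3N$ and, for $i=3j+2$,
\[ (w_{i-1},w_i,w_{i+1})=(1,1,1)+\phi(j)\,\theta\,(-2i-1,\ 4i,\ -2i+1). \]
All $w_i$ are positive, and the slopes decrease. The perturbation changes neither $\sum w_l$ nor $\sum l^2w_l$ over the triple, so every vertex can be computed in polynomial time. Theorem \ref{thm.exact} turns the polygon into a game in LNB2.

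The perturbation adds $2\theta\phi(j)$ to the mass $\sum lw_l$ of the triple. With $W=3N(3N+1)/2$, the first $3N$ edges have mass $W+2\theta S$, and the last has mass $2W$. So the solution lies on the last edge, and it gives player 2 the utility $(3N+1)(3W/2+\theta S)$. This determines $S$.
\end{proof}

\section{The Alternating Offers Game}

Let the frontier be the graph of a concave, strictly decreasing function $\psi$ from $(0,Y)$ to $(X,0)$. The players propose outcomes in turn for $2T+1$ rounds, starting with player 1. Each rejection multiplies the utilities by a discount factor $\lambda<1$, and both get 0 if no offer is accepted. By backward induction, the equilibrium payoff of player 1 is $x_T$, where
\begin{equation}
\label{eq.offers}
x_0=X,\qquad x_{k+1}=\psi^{-1}\big(\lambda\psi(\lambda x_k)\big).
\end{equation}
We will make this recursion evaluate a quantified Boolean formula. As in \cite{Kaw}, intermediate results are stored at decreasing scales of one real number and are erased after use.

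\begin{lemma}
\label{lem.register}
A quantified Boolean formula with $r$ variables has a $T=2^{O(r)}$ with the following property. For every rational $\gamma\in(0,1/100]$, there are convex functions $A_k$ and concave functions $B_k$, for $0\le k<T$, computable from $k$ and $\gamma$ in polynomial time. Each has at most two linear pieces, has slopes within $2\gamma$ of 1, and moves points of $[-\gamma,\gamma]$ by at most $\gamma$. Applying $A_0,B_0,A_1,B_1,\dots$ in turn to 0 stays in $[-\gamma,\gamma]$. It ends at $(\gamma/10)(\gamma/3)^r$ if the formula is true, and at 0 otherwise.
\end{lemma}

\begin{proof}
Let $\omega_j=(\gamma/10)(\gamma/3)^j$. For each node of height $j$ in the tree of the formula, we give a program that adds $\omega_j$ times the truth value of the node to a register $z$, and one that subtracts it. Both work whenever $|z|\le3\omega_j$ at the start. At a leaf, $A$ is a translation and $B$ is the identity.

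At an internal node, first add the values of the two children. Let $\nu=1$ for an existential node and $\nu=2$ for a universal one, and put $a=(\nu-\frac23)\omega_{j-1}$ and $a'=(\nu-\frac13)\omega_{j-1}$. Now $z\ge a'$ if the node is true, and $z\le a$ if it is false. To add, use
\[ A(z)=z+\gamma(z-a)_+,\qquad B(z)=z-\tfrac{\gamma}{1+\gamma}\big(z-A(a')\big)_+ .\]
To subtract, use
\[ A(z)=z+\tfrac{\gamma}{1-\gamma}(z-a')_+,\qquad B(z)=z-\gamma(z-a)_+ .\]
In either case $B\circ A$ fixes all $z\le a$ and shifts all $z\ge a'$ by $\pm\gamma(a'-a)=\pm\omega_j$. Then subtract the values of the two children. Each of the four recursive calls starts with $|z|\le2\omega_{j-1}+4\omega_j\le3\omega_{j-1}$. The lengths satisfy $T_j=4T_{j-1}+1$, so the $k$th step is found by descending the tree.
\end{proof}

\begin{theorem}
\label{thm.offers}
Given a game in LNB2, a rational discount factor, $T$ in binary and $m$ in unary, it is PSPACE-hard to compute $x_T$ within $2^{-m}$.
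\end{theorem}

\begin{proof}
We first join the maps of Lemma \ref{lem.register} into one convex and one concave function. Put $M=100(T+1)$, $\eta=M^{-2}$, $\mu=M^{-3}$ and $\gamma=\mu/1000$, and let
\[ P(t)=1-2\eta t,\quad Q(t)=P(t)(1-\eta-\mu t),\quad p(t)=-\int_0^tP,\quad q(t)=-\int_0^tQ .\]
For $0\le t\le T$, the curves $(p(t),q(t))$ and $(q(t),p(t+1))$ have slopes $Q(t)/P(t)$ and $P(t+1)/Q(t)$, which lie in $[1-2\eta,1-0.9\eta]$. As $t$ grows, both curves move left. The first slope decreases and the second increases, each at rate at least $\mu/2$.

For each $k$, take the short pieces
\[ \big(p(k)+P(k)z,\ q(k)+Q(k)A_k(z)\big)\quad\mbox{and}\quad\big(q(k)+Q(k)z,\ p(k+1)+P(k+1)B_k(z)\big), \]
where $|z|\le\gamma$. Join consecutive pieces of each kind by segments, and extend the extreme segments. This gives the graphs of two functions $A$ and $B$. Every slope is within $10\gamma$ of the corresponding tangent or chord slope of the smooth curve, and neighboring tangent and chord slopes differ by at least $\mu/5$. So $A$ is convex, $B$ is concave, and their slopes lie in $[1/2,1-\eta/2]$. Moreover $(B\circ A)^k(0)=p(k)+P(k)z_k$, where $z_k$ is the register after $k$ steps.

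Let $L=M^6$ and $\lambda=1-\eta/4$. The frontier starts at $(0,L-A(-T)+1)$, traverses the two arcs
\[ \big\{(\lambda(L+u),\ L-A(u)):-T\le u\le0\big\},\qquad\big\{(L+B(w),\ \lambda(L-w)):-T\le w\le\gamma\big\}, \]
and ends at $(L,0)$, with segments filling the three gaps. Both arcs are concave. In absolute value, the slopes of the five parts are, in order: below $1/2$, in $[1/2,1-\eta/4]$, within $M^{-3}$ of 1, in $[1+\eta/4,2]$, and above 2. So the frontier is concave. Its vertices can be computed in polynomial time, and Theorem \ref{thm.exact} gives a game in LNB2.

For this game, (\ref{eq.offers}) becomes $x_k=L+(B\circ A)^k(0)$. Hence $x_T=L+p(T)+P(T)z_T$, and $m=O(r^2)$ bits of $x_T$ decide the formula.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABTW} D. Avis, D. Bremner, H. R. Tiwary and O. Watanabe. Polynomial size linear programs for problems in P. arXiv:1408.0807.
\bibitem{Bal} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. {\em Discrete Appl. Math.} 89, 1998.
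\bibitem{BN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. {\em Math. Oper. Res.} 26, 2001.
\bibitem{BRW} K. Binmore, A. Rubinstein and A. Wolinsky. The Nash bargaining solution in economic modelling. {\em RAND J. Econ.} 17, 1986.
\bibitem{BHKL} A. E. Black, C. Hertrich, S. Kober and G. Loho. Two linear programs are better than one. arXiv:2610.15909.
\bibitem{FFGT} Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. {\em Math. Program.} 153, 2015.
\bibitem{FWK} J. Feldman, M. Wainwright and D. Karger. Using linear programming to decode binary linear codes. {\em IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{FRT} S. Fiorini, T. Rothvo{\ss} and H. R. Tiwary. Extended formulations for polygons. {\em Discrete Comput. Geom.} 48, 2012.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. {\em Geometric Algorithms and Combinatorial Optimization.} Springer, 1988.
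\bibitem{Hru} P. Hrube\v{s}. On $\epsilon$-sensitive monotone computations. {\em Comput. Complexity} 29, 2020.
\bibitem{KP} V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. {\em IPCO}, 2011.
\bibitem{Kalai} E. Kalai. Nonsymmetric Nash solutions and replications of 2-person bargaining. {\em Int. J. Game Theory} 6, 1977.
\bibitem{Kaw} A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. {\em Comput. Complexity} 19, 2010.
\bibitem{KMS} D. Koller, N. Megiddo and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. {\em STOC}, 1994.
\bibitem{KSZ} M. Kwan, L. Sauermann and Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836.
\bibitem{Len} H. W. Lenstra. Integer programming with a fixed number of variables. {\em Math. Oper. Res.} 8, 1983.
\bibitem{Mac} A. M. Macbeath. A theorem on non-homogeneous lattices. {\em Ann. of Math.} 56, 1952.
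\bibitem{Nash} J. F. Nash. The bargaining problem. {\em Econometrica} 18, 1950.
\bibitem{Nis} N. Nisan. The communication complexity of threshold gates. In {\em Combinatorics, Paul Erd\H{o}s is Eighty}, 1993.
\bibitem{PM} M. A. Perles and M. Maschler. The super-additive solution for the Nash bargaining game. {\em Int. J. Game Theory} 10, 1981.
\bibitem{Rot} T. Rothvoss. The matching polytope has exponential extension complexity. {\em J. ACM} 64, 2017.
\bibitem{Rub} A. Rubinstein. Perfect equilibrium in a bargaining model. {\em Econometrica} 50, 1982.
\bibitem{Sch} C. Scheiderer. Second-order cone representation for convex subsets of the plane. arXiv:2004.04196.
\bibitem{SA} H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. {\em SIAM J. Discrete Math.} 3, 1990.
\bibitem{Shi} Y. Shitov. Sublinear extensions of polygons. arXiv:1412.0728.
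\bibitem{Sta} I. St{\aa}hl. {\em Bargaining Theory.} Stockholm School of Economics, 1972.
\bibitem{Vaz} V. V. Vazirani. 2-player Nash and nonsymmetric bargaining games: algorithms and structural properties. arXiv:0908.1181.
\bibitem{VEF} Virtual extended formulations from efficient optimization. arXiv:2612.21167.
\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. {\em J. Comput. System Sci.} 43, 1991.
\end{thebibliography}

\end{document}
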